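\documentclass[reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\def\E{{\mathbb E}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\val}{val}

\begin{document}

\title[Fluctuations of long words in elliptic matrices]{Global Fluctuations of Elliptic Matrices for Long Pure and Alternating Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wu and Yin computed the limiting covariances of the traces of pure powers $X^p,(X^*)^p$ and of alternating words $(XX^*)^p$ for an $N\times N$ Gaussian elliptic matrix, with $p$ and the parameter $\gamma$ fixed. We prove a non-asymptotic version of their formulas for real and complex elliptic matrices with sub-Gaussian entries, uniformly in $\gamma\in[-1,1]$. After a correction of at most two terms, the formulas hold, together with a central limit theorem, when $(1-|\gamma|)p^2+p^{3/2}=o(N)$ for pure powers and when $p=o(N^{2/3})$ for alternating words. For the covariance formulas these ranges are optimal in the complex case, and also in the real case if $N^{1/3}(1+\gamma)\to\infty$. At the critical length the centered moments remain universal. We find the critical covariance in closed form for complex pure powers and, when $N^{1/3}(1-|\gamma|)\to\infty$, for real pure powers and complex alternating words.
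\end{abstract}

\maketitle

\section{Introduction and main results}

\subsection{Elliptic random matrix}

In Girko's elliptic model each entry is correlated only with its mirror image across the diagonal. We work with the following version.

\begin{definition}\label{def:model}
Let $\gamma\in[-1,1]$ and $K\ge1$. A \emph{sub-Gaussian elliptic matrix} is a random matrix $X=N^{-1/2}(x_{ij})_{i,j=1}^N$ such that:
\begin{enumerate}[\rm (1)]
\item the variables $x_{ii}$ and the vectors $(x_{ij},x_{ji})$, $i<j$, are independent and centered;
\item $\E|x_{ij}|^2=1$ and $\E x_{ij}x_{ji}=\gamma$ for $i\ne j$;
\item $\E|x_{ij}|^l\le (K\sqrt l)^l$ for all $i,j$ and all $l\ge1$;
\item either all entries are real (the \emph{real case}), or $\E x_{ij}^2=\E x_{ij}\overline{x}_{ji}=0$ for all $i\neq j$ (the \emph{complex case}).
\end{enumerate}
\end{definition}

The entries need not be identically distributed or symmetric. Their laws and the parameter $\gamma$ may depend on $N$. We write $G=N^{-1/2}(g_{ij})$ for the \emph{Gaussian} elliptic matrix of the same case and parameter. Its diagonal satisfies $\E g_{ii}^2=1+\gamma$ in the real case, and $\E|g_{ii}|^2=1$, $\E g_{ii}^2=\gamma$ in the complex case.

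\subsection{Covariances of the elliptic model}

We consider three \emph{kinds} of words, grouped into two families. The \emph{pure family} consists of $X^p$ and $(X^*)^p$. The \emph{alternating family} consists of $(XX^*)^{p/2}$ with $p$ even.

\medskip
\noindent{\bf Convention.}
From now on $p$ is the number of letters. Each of $W_p$, $W'_p$ denotes the trace of the word of length $p$ of some fixed kind, and traces that occur together belong to the same family. We put
\[
\rho=\gamma\ \text{ (pure family)},\qquad \rho=1\ \text{ (alternating family)},\qquad t=|\rho|,
\]
and
\begin{equation}\label{eq:b}
b_p(a)=\binom{p}{\frac{p-a}2}\rho^{\frac{p-a}2},\qquad \sigma_p^2=\sum_{a\ge1}a\,b_p(a)^2 .
\end{equation}
Here $0^0=1$, and $b_p(a)=0$ unless $1\le a\le p$ and $p-a$ is even. The covariance $\kappa_2(\xi,\xi')=\E\xi\xi'-\E\xi\,\E\xi'$ is bilinear.

\medskip
In this notation the main result of Wu and Yin \cite[Theorems 1.5 and 1.7]{WY} reads as follows.

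\begin{theorem}[Wu--Yin]\label{thm:WY}
Let $X=G$, and fix $\gamma$, $p$ and $q$. Then
\begin{equation}\label{eq:WY}
\lim_{N\to\infty}\kappa_2(W_p,W'_q)=\sum_{a\ge1}c_a\,b_p(a)b_q(a).
\end{equation}
In the real case $c_a=a(1+\gamma^a)$. In the complex case $c_a=a\gamma^a$ for two pure words of the same kind, $c_a=a$ for a power and an adjoint power, and $c_a=\frac a2(1+\gamma^a)$ for alternating words.
\end{theorem}

More is known when the test function is fixed. O'Rourke and Renfrew \cite{OR} proved a central limit theorem for $\Tr f(X)$, with $f$ analytic, for real elliptic matrices with non-Gaussian entries. Fran\c cois and Garc\'ia-Zelada \cite{FG} diagonalized the covariance of the complex Gaussian pure family. Bao and Munoz George \cite{BM} obtained quantitative central limit theorems for a fixed polynomial in Wigner matrices.

Growing lengths are classical in the Hermitian setting. For Wigner matrices with symmetrically distributed entries, Sinai and Soshnikov \cite{SS} reached $p=o(N^{2/3})$, and Soshnikov \cite{So99} proved universality for $p\asymp N^{2/3}$. See \cite{So02,FS} for sample covariance matrices, \cite{Ba} for Wigner matrices with non-symmetric entry laws, and \cite{LZ} for variance profiles. In the non-Hermitian Gaussian setting, exact spectral moments are computed in \cite{ABO}, and large powers of Ginibre matrices are studied in \cite{SD}. To our knowledge, the range of lengths in which \eqref{eq:WY} holds has not been determined for $0<|\gamma|<1$, even for Gaussian entries.

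\subsection{Main results}

The range turns out to be governed by the parameter
\begin{equation}\label{eq:eps}
\eps=\frac{(1-t)n^2+n^{3/2}}{N}.
\end{equation}
Here and below $n$ is the largest and $m$ is the smallest of the lengths under consideration. We also set
\[
\Lambda=1+(1-t)\sqrt m .
\]
The constants $C,c>0$, and those in $O(\cdot)$, depend only on $K$, on the number $r$ of traces, and on the bound $E$ when there is one. In particular they do not depend on $N$, $\gamma$ or the lengths. All proofs are in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:cov}
Let $X$ be a real or complex sub-Gaussian elliptic matrix. Put $\tilde c_a=\kappa_2(W_a,W'_a)$ for $a\le2$ and $\tilde c_a=c_a$ for $a\ge3$. Then for all $N,p,q$,
\begin{equation}\label{eq:cov}
\Big|\kappa_2(W_p,W'_q)-\sum_{a\ge1}\tilde c_a\,b_p(a)b_q(a)\Big|
\le C\big(\eps+N^{-1/2}\big)e^{C\eps^2}\sigma_p\sigma_q .
\end{equation}
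Replacing $\tilde c_a$ by $c_a$ changes the sum by at most $C(pq)^{-1/2}\sigma_p\sigma_q$. For $X=G$, \eqref{eq:cov} holds with $c_a$ in place of $\tilde c_a$ and without the term $N^{-1/2}$.
\end{theorem}

Only even $a$ occur in the alternating family. Theorem~\ref{thm:WY} is the case of Gaussian entries and fixed $\gamma,p,q$. For pure powers, the admissible length moves from $o(N^{1/2})$ at fixed $|\gamma|<1$ to $o(N^{2/3})$ when $1-|\gamma|=O(N^{-1/3})$. The latter is the scale of weak non-Hermiticity at the edge found by Bender \cite{Be}.

The next theorem treats all joint moments. We write $\mathcal P_2(r)$ for the set of pair partitions of $[r]=\{1,\dots,r\}$.

\begin{theorem}\label{thm:clt}
Let $X$ be a real or complex sub-Gaussian elliptic matrix and let $r\ge2$. Let $W^{(1)}_{p_1},\dots,W^{(r)}_{p_r}$ belong to one family, and put $\xi_i=\xi_i(X)=(W^{(i)}_{p_i}-\E W^{(i)}_{p_i})/\sigma_{p_i}$.
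\begin{itemize}
\item Universality:
\begin{equation}\label{eq:univ}
\Big|\E\prod_{i=1}^r\xi_i(X)-\E\prod_{i=1}^r\xi_i(G)\Big|\le Ce^{C\eps^2}m^{-1/2}.
\end{equation}
\item Gaussian approximation:
\begin{equation}\label{eq:clt}
\Big|\E\prod_{i=1}^r\xi_i-\sum_{\pi\in\mathcal P_2(r)}\prod_{\{i,j\}\in\pi}\E\xi_i\xi_j\Big|
\le Ce^{C\eps^2}\min\big\{\eps+N^{-1/2},\,\Lambda^{-1/2}\big\}.
\end{equation}
\end{itemize}
\end{theorem}

The traces of each family are closed under complex conjugation. By the method of moments, the $\xi_i$ are therefore asymptotically jointly Gaussian if $\eps\to0$, and also if $\eps$ is bounded and $\Lambda\to\infty$.

When $\eps$ is of order one the covariance changes. Put
\[
\zeta=\frac{p+q}{4N},\qquad \langle a\rangle=\frac{\sinh a\zeta}{\sinh\zeta}.
\]

\begin{theorem}\label{thm:crit}
Let $X$ be a sub-Gaussian elliptic matrix, and assume $\eps\le E$.
\begin{itemize}
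\item Complex case, pure family:
\begin{equation}\label{eq:crit1}
\kappa_2(W_p,W'_q)=e^{\frac{p^3+q^3}{96N^2}}\sum_{a\ge1}\frac{\langle a\rangle}{a}\,c_a\,b_p(a)b_q(a)+O\big(m^{-1/2}\sigma_p\sigma_q\big).
\end{equation}
\item Real case, pure family:
\begin{equation}\label{eq:crit2}
\kappa_2(W_p,W'_q)=e^{\frac{p^3+q^3}{96N^2}}\sum_{a\ge1}\langle a\rangle\,b_p(a)b_q(a)+O\big(\Lambda^{-1/2}\sigma_p\sigma_q\big).
\end{equation}
\item Complex case, alternating family, $|\gamma|<1$:
\begin{equation}\label{eq:crit3}
\kappa_2(W_p,W_q)=e^{\frac{p^3+q^3}{384N^2}}\sum_{a\ge1}\langle a/2\rangle\,b_p(a)b_q(a)+O\Big(\frac{\sigma_p\sigma_q}{(1-|\gamma|)\sqrt m}\Big).
\end{equation}
\end{itemize}
\end{theorem}

For the GUE, the limiting correlations of traces at the critical length were computed by Okounkov \cite{Ok02}. Theorem~\ref{thm:crit} shows that the condition $\eps\to0$ cannot be weakened.

\begin{corollary}\label{cor:sharp}
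Consider a sequence of sub-Gaussian elliptic matrices with $N\to\infty$ and $K$ fixed, and let $p=q\to\infty$.
\begin{enumerate}[\rm (1)]
\item Assume that $\eps$ stays bounded and, in the real case, that $N^{1/3}(1+\gamma)\to\infty$. Then, in either family,
\[
\kappa_2(W_p,\overline W_p)=\sum_{a\ge1}c_a\,b_p(a)^2+o(\sigma_p^2)\quad\text{if and only if}\quad \eps\to0 .
\]
\item Fix $|\gamma|<1$ and assume that $\frac{1-|\gamma|}{1+|\gamma|}\cdot\frac{p^2}{2N}\to y\in[0,\infty)$. Then $(\Tr X^p-\E\Tr X^p)/\sigma_p$ converges in law to a centered Gaussian variable of variance $\sinh(y)/y$, read as $1$ at $y=0$. The limit is real in the real case and rotation invariant in the complex case.
\end{enumerate}
\end{corollary}

Some restriction near $\gamma=-1$ is needed in the real case of (1): for $\gamma=-1$ and odd $p$, both $\Tr X^p$ and the sum in \eqref{eq:WY} vanish identically. We do not treat words outside the two families. Nor do we obtain a closed critical formula for real alternating words or, when $1-|\gamma|=O(N^{-1/3})$, in any case other than \eqref{eq:crit1}. The universality statement \eqref{eq:univ} does cover these critical regimes.

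Removing trees from a map and contracting its paths is a standard technique, which we take from \cite{Ok00,CMS,FS}; see also \cite{LZ}. Its first step is the removal of the arcs of \cite{WY}. We combine it with three further ingredients. First, we expand around the Gaussian model by adding an imaginary Gaussian variable, as in the classical integral formula for Hermite polynomials. This confines all non-Gaussian effects to special blocks and leaves the indices of the Wick pairs unconstrained. Second, we count the contracted diagrams by means of a norm bound for a small auxiliary matrix. Third, for pure words the balance of incoming and outgoing arrows at each vertex limits the number of paths that carry no factor $\gamma$. This is where \eqref{eq:eps} comes from.

\subsection{Organization of the paper}
Section~\ref{sec:prelim} defines diagrams and estimates the coefficients $b_p(a)$. Section~\ref{sec:ladder} expands the centered moments and bounds each order of the expansion. Section~\ref{sec:proof} derives the results stated above.

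\section{Preliminaries}\label{sec:prelim}

\subsection{Some combinatorics}

A \emph{polygon} of length $p\ge1$ is a directed cycle with $p$ sides and $p$ corners, in which one side is marked as the first. Each side has two \emph{ends}, and a corner is the set of the two ends that meet there.

\begin{definition}[Diagram]\label{def:diagram}
A \emph{diagram} $D$ on $r$ polygons is a partition of their sides into blocks, where the ends in each block are grouped into \emph{half-edges} in one of the following ways.
\begin{itemize}
\item A \emph{pair} has two sides and two half-edges, each containing one end of each side.
\item A \emph{bundle} has at least three sides and two half-edges, each containing one end of each side.
\item A \emph{diagonal block} has at least two sides and one half-edge, containing all their ends.
\end{itemize}
Bundles and diagonal blocks are called \emph{special}. Corners and half-edges generate an equivalence relation on the ends, whose classes are the \emph{vertices}. We require that every bundle meets two different vertices, and that different special blocks meet different sets of vertices.
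\end{definition}

The \emph{degree} $d_v$ of a vertex is its number of corners, so that it contains $2d_v$ ends. The \emph{excess} of $D$ is
\begin{equation}\label{eq:excess}
s(D)=\tfrac12\#\{\text{sides}\}-\#\{\text{vertices}\}=\tfrac12\sum_v(d_v-2)\in\tfrac12\mathbb Z .
\end{equation}
Two polygons are \emph{joined} if some block meets both. This defines the connected components of $D$. A polygon is \emph{isolated} if it is joined to no other polygon.

A \emph{labeling} is a map $\mathbf i$ from the vertices to $[N]$. The \emph{site} of a side or block is the set of labels at its ends. A labeling is \emph{admissible} if the site of every bundle has two elements and different special blocks have different sites. Injective labelings are admissible. A partition violating the last requirement of Definition~\ref{def:diagram} would have no admissible labeling.

To represent a trace, we write the letters of the word on the sides of a polygon. Each side gets an \emph{arrow}, which follows the direction of the polygon for $X$ and opposes it for $X^*$. Suppose that the corners carry labels, and that the arrow of a side $e$ goes from label $i$ to label $j$. Put $y_e=x_{ij}$ if its letter is $X$, and $y_e=\overline x_{ij}$ if its letter is $X^*$. Then $W_p$ is the sum of $N^{-p/2}\prod_e y_e$ over all labels of the corners.

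\begin{definition}[Weight]\label{def:weight}
A pair is \emph{parallel} if the heads of its two arrows lie in the same half-edge, and \emph{antiparallel} otherwise. A parallel pair has weight $1$ and an antiparallel pair has weight $\gamma$, with the following exception. In the complex case, a parallel pair of equal letters and an antiparallel pair of different letters have weight $0$. The product of the weights of all pairs of $D$ is denoted by $w(D)$.
\end{definition}

For $X=G$, the moment $\E y_ey_f$ is a sum over the two ways of making $\{e,f\}$ a pair. Each way contributes its weight if the labels are constant on both half-edges, and $0$ otherwise.

\subsection{Estimates for the arc weights}

Put
\[
\delta=\frac{1-t}{1+t},\qquad k(x)=(1-t)x+\sqrt x,\qquad u_p=\sqrt{1+tp},\qquad R_p=\frac{k(p)}{u_p}.
\]
Thus $\eps=nk(n)/N$ and $(1-t)/2\le\delta\le1-t$. Let $\Sigma$ be a sum of $p$ independent signs of mean $\delta$, and let $P_p(a)=\mathbb P(\Sigma=a)$. Then $|b_p(a)|=(1+t)^pP_p(a)$ for $a\ge1$.

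\begin{lemma}\label{lem:b}
We have
\begin{gather}
\sum_aP_p(a)e^{\lambda a}\le e^{p(\delta\lambda+\lambda^2/2)}\qquad(\lambda\in\mathbb R),\label{eq:mgf}\\
\sup_aP_p(a)e^{\lambda a}\le Cu_p^{-1}e^{p(\delta\lambda+\lambda^2/2)}\qquad(|\lambda|\le2),\label{eq:sup}\\
2^{-1/2}\big(1+(1-t)\sqrt p\big)\le R_p\le C\big(1+(1-t)^2p\big),\label{eq:R}\\
\sigma_p^2\ge c(1+t)^{2p}R_p,\qquad |b_p(1)|+|b_p(2)|\le Cp^{-1/2}\sigma_p.\label{eq:sigma}
\end{gather}
\end{lemma}

\begin{proof}
The bound \eqref{eq:mgf} is Hoeffding's lemma. After tilting by $e^{\lambda\Sigma}$ with $|\lambda|\le 2$, the variable $(p-\Sigma)/2$ is binomial with variance at least $ctp$. The atoms of a binomial law of variance $v$ are at most $C(1+v)^{-1/2}$, which gives \eqref{eq:sup}. The lower bound in \eqref{eq:R} follows from $u_p\le\sqrt{2p}$. For the upper bound, use $u_p\ge\sqrt{p/2}$ if $t\ge\frac12$, and $R_p\le2p$ otherwise.

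Write $k=k(p)$. We have $\E\Sigma\ge0$, $\E\Sigma^2\ge\max\{p,\delta^2p^2\}\ge k^2/9$ and $\E\Sigma^4\le Ck^4$. By H\"older's inequality, $\E\Sigma_+\ge\frac12\E|\Sigma|\ge ck$. The variance of $\Sigma$ is at most $4u_p^2$. So the event $|\Sigma-\delta p|>Au_p$ contributes at most $Ck/A$ to $\E\Sigma_+$. Fix a large absolute constant $A$, and let $I=\{a\ge1:|a-\delta p|\le Au_p\}$. Since $u_p\le\sqrt2k$,
\[
ck\le\sum_{a\in I}aP_p(a)\le\Big(\sum_{a\ge1}aP_p(a)^2\Big)^{1/2}(Cku_p)^{1/2}.
\]
This is the first part of \eqref{eq:sigma}. Finally, \eqref{eq:sup} with $\lambda=-\delta$ gives $P_p(a)\le Cu_p^{-1}e^{-p\delta^2/2}\le Cp^{-1/2}$ for $a\le2$.
\end{proof}

\begin{lemma}\label{lem:f}
Let $s\ge\frac12$, $x\ge\max\{1,p/s\}$ and $\theta=1/k(x)$. The function $f_p(a)=aP_p(a)e^{\theta a}$, $a\ge1$, satisfies
\[
\sum_af_p(a)\le C^sk(x),\qquad \sup_af_p(a)\le C^sR_p,\qquad \sup_af_p(a)e^{-(1-t)a/4}\le C^s .
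\]
\end{lemma}

\begin{proof}
Let $\lambda=\theta+1/k(p)\le2$. Then $f_p(a)\le k(p)P_p(a)e^{\lambda a}$. The numbers $p\delta\theta$ and $p\theta^2$ are at most $p/x\le s$. The numbers $p\delta/k(p)$ and $p/k(p)^2$ are at most $1$. Hence $p(\delta\lambda+\lambda^2/2)\le6s$. The first two bounds now follow from \eqref{eq:mgf}, \eqref{eq:sup} and $k(p)\le2s\,k(x)$.

For the third, apply \eqref{eq:sup} at $\lambda-\nu$, where $\nu=(1-t)/4\le\delta/2$. The exponent decreases by at least $\frac32p\nu^2$, and $R_pe^{-3p\nu^2/2}\le C$ by \eqref{eq:R}.
\end{proof}

\section{Ladder decomposition and centered moments}\label{sec:ladder}

Throughout this section we fix traces $W^{(i)}=W^{(i)}_{p_i}$, $i\in[r]$, from one family, with $r\ge2$. We write
\[
\mathcal M=\E\prod_{i=1}^r\big(W^{(i)}-\E W^{(i)}\big).
\]

\subsection{Wick expansion with special blocks}

\begin{lemma}\label{lem:wick}
We have $\mathcal M=\sum_D\val(D)$, where $D$ runs over the diagrams without isolated polygons and
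\[
\val(D)=N^{-\#\{\mathrm{sides}\}/2}\,w(D)\sum_{\mathbf i\ \mathrm{admissible}}\Phi(D,\mathbf i),
\]
with $\Phi$ given by \eqref{eq:Phi} below. The factor $\Phi$ is multiplicative over components, and
\begin{equation}\label{eq:mu}
|\Phi(D,\mathbf i)|\le\mu(D):=2^r\prod_{B\ \mathrm{special}}\big(C_0\sqrt{|B|}\big)^{|B|},\qquad C_0=C_0(K).
\end{equation}
If $D$ has no special block, then $\Phi=1$. If $X=G$, then $\Phi=0$ for all other $D$.
\end{lemma}

\begin{proof}
Let $G,G'$ be independent copies of the Gaussian model, independent of $X$. Define $z_e,z'_e$ from them in the way $y_e$ is defined from $X$, and put $\hat y_e=y_e+\sqrt{-1}\,z_e$. For $Q\subseteq[r]$, let $\E_Q$ be the expectation when each polygon in $Q$ uses its own independent copy of $(X,G,G')$ and the others share one copy. Then
\[
\mathcal M=\sum_Q(-1)^{|Q|}\,\E_Q\prod_iW^{(i)}.
\]

Fix the labels of all corners. All bilinear second moments of the Gaussian variables $z'_e+\sqrt{-1}\,z_e$ vanish. By Wick's formula, every nonempty product of them has mean zero. Therefore
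\[
\E_Q\prod_ey_e=\E_Q\prod_e(z'_e+\hat y_e).
\]
Expand the right-hand side and apply Wick's formula to the factors $z'_e$. This produces pairs with the weights of Definition~\ref{def:weight}, none of which joins a polygon in $Q$ to another polygon.

Group the remaining sides according to their sites. By independence, each group $B$ contributes a factor $h_Q(B)=\E_Q\prod_{e\in B}\hat y_e$. This factor vanishes if $|B|=1$. It also vanishes if $|B|=2$ and the site has two elements, because $X$ and $G$ have the same off-diagonal second moments. Each surviving group is thus a bundle or a diagonal block, with half-edges determined by the labels. The surviving terms correspond bijectively to diagrams with an admissible labeling.

Let $I(D)$ be the set of polygons that are not joined to another polygon by a pair. Summing over $Q$ gives the stated expansion, over all diagrams, with
\begin{equation}\label{eq:Phi}
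\Phi(D,\mathbf i)=\sum_{Q\subseteq I(D)}(-1)^{|Q|}\prod_{B\ \mathrm{special}}h_Q(B).
\end{equation}
The factor $h_Q(B)$ depends on $Q$ only through the polygons that meet $B$, so $\Phi$ is multiplicative. If polygon $i$ is isolated, the terms $Q$ and $Q\cup\{i\}$ cancel for each $Q\not\ni i$. If there is no isolated polygon and no special block, then $I(D)=\varnothing$ and $\Phi=1$. H\"older's inequality gives \eqref{eq:mu}. Finally, if $X$ is the Gaussian model, then $h_Q(B)=0$ for all $B$, again by Wick's formula.
\end{proof}

In particular,
\[
|\val(D)|\le\|D\|:=N^{-s(D)}|w(D)|\,\mu(D),
\]
and $\|D\|$ is multiplicative over components.

\subsection{Removing the arcs}

\begin{definition}[Core]
A \emph{core} is a diagram with no isolated polygon and no vertex of degree one. Its polygons carry words of the same kinds as $W^{(1)},\dots,W^{(r)}$, but of arbitrary lengths $a_1,\dots,a_r\ge1$.
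\end{definition}

\begin{lemma}\label{lem:core}
We have
\begin{equation}\label{eq:core}
\mathcal M=\sum_{D\ \mathrm{core}}\val(D)\prod_{i=1}^rb_{p_i}(a_i).
\end{equation}
\end{lemma}

\begin{proof}
A vertex of degree one is a corner that is also a half-edge of a pair. The two sides of this pair are adjacent and folded onto each other. In a pure word they form an antiparallel pair of equal letters. In an alternating word they form a parallel pair of different letters. In both cases the weight is $\rho$.

Delete the two sides and close up the polygon. It remains nonempty, because it is not isolated, and its cyclic word keeps its kind. The deleted vertex has a free label, which affects neither admissibility nor $\Phi$. Its $N$ values cancel the factor $N^{-1}$ of the two sides. So the old value is $\rho$ times the new one.

Such deletions commute, so repeating them leads to a unique core. We mark as first the earliest surviving side, or the earliest surviving $X$ in the alternating family. Between two consecutive surviving sides, the deleted sides form a non-crossing pair partition. Conversely, any choice of surviving sides, of such partitions and of a core determines a diagram. Let $\mathcal C(z)$ be the Catalan generating function. By Lagrange inversion, the number of choices on a polygon of length $p$ with $a$ surviving sides is
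\[
\frac pa\,[z^{(p-a)/2}]\,\mathcal C(z)^a=\binom p{\frac{p-a}2},
\]
as in \cite[Section 4.1]{WY}. This proves \eqref{eq:core}.
\end{proof}

By \eqref{eq:excess}, every component of a core has nonnegative excess. A vertex of degree two contains four ends, so there are two possibilities. It may consist of a single half-edge, belonging to a bundle of size four or to a diagonal block of size two. Otherwise it consists of two half-edges of pairs, and each of its corners has one end in each of them. We then call it a \emph{transit vertex}.

Two strands of sides run through a transit vertex. Their arrows both keep their direction in the pure family, and both reverse in the alternating family. Hence the pairs meeting there are both parallel or both antiparallel.

A connected core of excess zero has only vertices of degree two and at least two polygons. It therefore has exactly two polygons, and it is one of the following:
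\begin{enumerate}[\rm (a)]
\item an \emph{annulus}, that is, two polygons of the same length $a$ paired side by side;
\item one diagonal block on two polygons of length one;
\item one bundle on two polygons of length two.
\end{enumerate}
There are $2a$ annuli of length $a$, given by two relative directions and $a$ rotations. In the pure family, one direction gives only parallel pairs and the other gives only antiparallel pairs. In the alternating family, each direction gives $a/2$ annuli of each sort, and in the complex case only opposite directions have nonzero weight. In every case the values of these annuli add up to $c_a$.

\subsection{Ladders and schemes}

Let $D$ be a connected core of excess $s>0$.

\begin{definition}[Ladder and scheme]
A \emph{ladder} is a maximal chain of pairs linked by transit vertices. Its \emph{length} is its number of pairs. The \emph{scheme} $S$ of $D$ is the diagram obtained by contracting each ladder to a single pair and forgetting the letters. We record which ladders are parallel and which are antiparallel. The first side of a polygon of $S$ is the image of its first side in $D$.
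\end{definition}

Since $s>0$, no ladder is closed, and both extremities of a ladder lie at vertices of degree at least three. Contraction removes only transit vertices, so it preserves $s$ and $\mu$. Let $L$ be the number of ladders and $L_1$ the number of parallel ladders.

Let $\Gamma_S$ be the multigraph on $[r]$ with one edge for each parallel ladder, linking the polygons of its two strands. We call $S$ \emph{matched} if every component of $\Gamma_S$ has two nodes and no loop. We call a core \emph{regular} if $r=2$, there is no special block, every parallel pair joins the two polygons, and every antiparallel pair lies within one polygon.

\begin{lemma}\label{lem:size}
The scheme $S$ has the following properties.
\begin{enumerate}[\rm (1)]
\item It has at most $12s$ sides, and $L\le3s$. In the pure family, $L_1\le2s$.
\item If it has a special block, then $L\le3s-1$ and, in the pure family, $L_1\le2s-1$.
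\item In the pure family, if $L_1=2s$ and $S$ is matched, then $D$ is regular.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v$ run over the vertices of degree at least three, so that $\sum_v(d_v-2)=2s$. Let $o_v$ be the number of half-edges of pairs at $v$, and let $o'_v$ be the number of those that belong to parallel pairs. Then $\sum_vo_v=2L$ and $\sum_vo'_v=2L_1$.

(1) We have $o_v\le d_v\le3(d_v-2)$. This gives $L\le3s$ and $\sum_vd_v\le6s$. By connectedness, each vertex of degree two in $S$ is a half-edge of a bundle of size four whose other half-edge lies at some $v$. The vertices of degree two therefore contain no more ends than the others. So $S$ has at most $12s$ sides.

In the pure family each corner consists of one head and one tail. Thus $v$ contains $d_v$ heads and $d_v$ tails. A half-edge of a parallel pair uses two heads or two tails, so
\begin{equation}\label{eq:balance}
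o'_v\le2\lfloor d_v/2\rfloor\le2(d_v-2).
\end{equation}
Summing over $v$ gives $L_1\le2s$.

(2) Some $v$ contains a special half-edge, which uses at least three ends. At this vertex $o'_v\le o_v\le d_v-2$. Hence $2L\le6s-2$ and, in the pure family, $2L_1\le4s-1$. Since $2s$ is an integer, the claim follows.

(3) By (2) there is no special block. Hence the corners and half-edges at each vertex alternate along a single cycle. Equality holds throughout \eqref{eq:balance}, so $(d_v,o'_v)$ is $(4,4)$ or $(3,2)$. A parallel half-edge separates corners belonging to the two different polygons of one component of $\Gamma_S$.

If $d_v=4$, the corners at $v$ therefore alternate between two such polygons. If $d_v=3$, one corner lies between the two parallel half-edges. The other two corners both belong to the partner of its polygon, and the antiparallel half-edge lies between them. Thus every antiparallel ladder lies within one polygon. Connectedness now forces $r=2$.
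\end{proof}

\begin{lemma}\label{lem:count}
The sum of $\mu(S)$ over all schemes of excess $s$ on $r$ polygons is at most $(Cs)^s$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:size}(1), at the cost of a factor $C^s$ we may fix the polygon lengths $M_1,\dots,M_r$, forget which ladders are parallel, and replace $\mu(S)$ by $\mu_0(S)=\prod_{B\ \mathrm{special}}|B|^{|B|/2}$. Put $M=\sum_iM_i\le12s$.

Let $\chi$ equal $2$ with probability $\frac13$ and $-1$ otherwise, and let $g$ be an independent standard Gaussian variable. Then $\E\chi=0$, and $\E\chi^l\ge2$ for $l\ge2$. For a large absolute constant $C_1$, the centered sub-Gaussian variable $\eta=C_1\chi|g|$ thus satisfies $\E\eta^l\ge l^{l/2}$ for all $l\ge2$.

Let $A$ be the sum of two independent real symmetric matrices of size $2M$. The first is a GOE matrix with off-diagonal variance one. The second has independent copies of $\eta$ on and above the diagonal. The standard bound $\mathbb P(\|A\|>C(\sqrt M+u))\le4e^{-u^2}$ for symmetric matrices with independent centered sub-Gaussian entries \cite[Corollary 4.4.8]{Ve} gives
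\[
\E\prod_i\Tr A^{M_i}\le(2M)^r\,\E\|A\|^M\le(2M)^r(CM)^{M/2}.
\]

Expand the left-hand side, applying Wick's formula to the GOE entries and grouping the other entries by site. All terms are nonnegative. Each diagram $S$, with each injective labeling by $[2M]$, gives a different term, equal to $\prod_{B\ \mathrm{special}}\E\eta^{|B|}\ge\mu_0(S)$. A scheme has $M/2-s$ vertices, and hence at least $M^{M/2-s}$ such labelings. It follows that $\sum_S\mu_0(S)\le(2M)^rC^MM^s\le(Cs)^s$.
\end{proof}

\subsection{Summation over the ladder lengths}

Fix a scheme $S$ of excess $s$. If its ladders have lengths $\ell_e\ge1$, the polygons of the core have lengths
\[
a_i=a_i^0+\sum_en_{ie}\ell_e .
\]
Here $a_i^0$ counts the special sides of polygon $i$, and $n_{ie}$ counts the strands of $e$ on it. Thus $\sum_in_{ie}=2$ and $\sum_ia_i^0\le12s$. A core is determined by its scheme, its ladder lengths and the positions of its first sides. There are at most $\prod_ia_i$ such positions. This leads to the sum
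\[
Z(S)=\sum_{(\ell_e)}\ \prod_{e\ \mathrm{antiparallel}}|\gamma|^{\ell_e}\ \prod_{i=1}^r\frac{a_i|b_{p_i}(a_i)|}{\sigma_{p_i}} .
\]
Since $\sum_ia_i\ge2s$, it vanishes unless $2s\le rn$, which we now assume. Put
\[
x=\frac{rn}s\ge2,\qquad \alpha=2k(x),\qquad \beta=\frac{2x}{k(x)} .
\]
From $\sqrt x\le k(x)\le2x$ we get $\alpha\ge\beta\ge1$. In the alternating family $\alpha=\beta=2\sqrt x$.

\begin{lemma}\label{lem:Z}
We have $Z(S)\le C^s\alpha^{L_1}\beta^{L-L_1}$. If $S$ is not matched, the bound holds with an additional factor $\Lambda^{-1/2}$. In the alternating family, if $|\gamma|<1$ and $L_1<L$, one factor $\beta$ may be replaced by $(1-|\gamma|)^{-1}$.
\end{lemma}

\begin{proof}
Take $\theta=1/k(x)$ and $f_i=f_{p_i}$ as in Lemma~\ref{lem:f}. Let $I_0$ be the set of polygons that meet no parallel ladder. We have $\sum_ia_i\ge2\sum_e\ell_e$, and $\sum_{i\in I_0}(a_i-a_i^0)$ is at most twice the total length of the antiparallel ladders. Use $|\gamma|\le t\le e^{-(1-t)}$, and move half of this decay to the polygons in $I_0$. Together with \eqref{eq:sigma}, this gives
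\begin{equation}\label{eq:Z}
Z(S)\le C^s\prod_iR_{p_i}^{-1/2}\sum_{(\ell_e)}\prod_e\exp(-\theta_e\ell_e)\prod_{i\notin I_0}f_i(a_i)\prod_{i\in I_0}f_i(a_i)e^{-(1-t)a_i/4}.
\end{equation}
Here $\theta_e=2\theta$ for parallel ladders and $\theta_e=2\theta+(1-t)/2$ for antiparallel ladders. The last product is at most $C^s$ by Lemma~\ref{lem:f}.

\smallskip
\noindent\emph{Step 1: Assigning ladders to polygons.}
In each component of $\Gamma_S$ that has an edge, choose a rooted spanning tree. Assign to each non-root polygon the edge to its parent. If the component has a loop, place the root there and assign that loop to it. Otherwise the component has at least two nodes. We then choose a root with the smallest $R_{p_i}$, assign nothing to it, and call it \emph{free}.

\smallskip
\noindent\emph{Step 2: Summation.}
For each free root use $f_i\le C^sR_{p_i}$. For each assigned ladder drop the factor $\exp(-\theta_e\ell_e)$. Fix the lengths of the unassigned ladders. The assigned lengths can be recovered from the values $a_i$ of the polygons to which they are assigned, working from the leaves to the root. Their sum is therefore at most the product of $\sum_af_i(a)\le C^s\alpha$ over these polygons.

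Each unassigned ladder contributes $\sum_{\ell\ge1}\exp(-\theta_e\ell)\le1/\theta_e$. For a parallel ladder this is at most $\alpha$. For an antiparallel ladder, with $k=k(x)$, it is at most
\[
\frac{2k}{1+(1-t)k}\le2\beta,
\]
because $k^2=(1-t)xk+\sqrt x\,k\le x+2(1-t)xk$. Altogether,
\[
Z(S)\le C^s\alpha^{L_1}\beta^{L-L_1}\prod_{i\ \mathrm{free}}R_{p_i}\prod_{i=1}^rR_{p_i}^{-1/2}.
\]

\smallskip
\noindent\emph{Step 3: The remaining factor.}
By \eqref{eq:R}, every $R_{p_i}$ is at least $\Lambda/\sqrt2$. By the choice of the free roots, a loopless component with two nodes contributes at most $1$ to the last two products. Any other component contributes at most $C\Lambda^{-1/2}$. This proves the first two assertions.

In the alternating family $t=1$, so the factors $|\gamma|^{\ell_e}$ were simply dropped in \eqref{eq:Z}. Keep one of them. Its ladder is unassigned, and the sum over its length is at most $(1-|\gamma|)^{-1}$.
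\end{proof}

We can now bound each order of the expansion. Define
\[
T_s=\sum_{D}\|D\|\prod_{i=1}^r\frac{|b_{p_i}(a_i)|}{\sigma_{p_i}},
\]
where $D$ runs over the connected cores of excess $s$.

\begin{proposition}\label{prop:main}
We have $T_0\le C$, $T_{1/2}\le CN^{-1/2}$, and
\begin{equation}\label{eq:T}
T_s\le\big(C\eps/\sqrt s\big)^s\qquad(s>0).
\end{equation}
If the sum is restricted as follows, then \eqref{eq:T} holds with an additional factor:
\begin{enumerate}[\rm (1)]
\item $n^{-1/2}$, for cores with a special block;
\item $\Lambda^{-1/2}$, for non-regular cores in the pure family;
\item $((1-|\gamma|)\sqrt n)^{-1}$, for cores with an antiparallel pair in the alternating family, if $|\gamma|<1$.
\end{enumerate}
\end{proposition}

\begin{proof}
The bound on $T_0$ follows from the list (a)--(c) and the Cauchy--Schwarz inequality. For $s>0$ we have $T_s\le N^{-s}\sum_S\mu(S)Z(S)$. In both families, Lemma~\ref{lem:size}(1) gives
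\begin{equation}\label{eq:ab}
\alpha^{L_1}\beta^{L-L_1}=(\alpha/\beta)^{L_1}\beta^L\le(\alpha^2\beta)^s .
\end{equation}
Moreover $\alpha^2\beta=8\big((1-t)x^2+x^{3/2}\big)\le CN\eps s^{-3/2}$. Lemmas~\ref{lem:count} and~\ref{lem:Z} now yield \eqref{eq:T}.

Below, powers of $s$ are absorbed into $C^s$. For (1), Lemma~\ref{lem:size}(2) improves \eqref{eq:ab} by the factor $1/\alpha\le\sqrt{s/n}$. For (2), Lemma~\ref{lem:size}(3) shows that either $S$ is not matched or $L_1\le2s-1$. In the first case Lemma~\ref{lem:Z} applies. In the second, \eqref{eq:ab} improves by
\[
\beta/\alpha=\big(1+(1-t)\sqrt x\big)^{-2}\le2s\Lambda^{-2}.
\]
Part (3) follows from the last assertion of Lemma~\ref{lem:Z}.

If $s=\frac12$, the number of sides is odd, so there is a special block. Lemma~\ref{lem:size}(2) then gives $L=0$, and hence $Z(S)\le C$ and $T_{1/2}\le CN^{-1/2}$.
\end{proof}

\section{Proof of main results}\label{sec:proof}

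\subsection{Proof of Theorem~\ref{thm:cov} and Theorem~\ref{thm:clt}}

We use the bounds
\begin{equation}\label{eq:series}
\sum_{s\ge1/2}\big(C\eps/\sqrt s\big)^s\le C'e^{C'\eps^2},\qquad
\sum_{s\ge1}\big(C\eps/\sqrt s\big)^s\le C'\eps e^{C'\eps^2},
\end{equation}
where $s\in\frac12\mathbb Z$. For small $\eps$ they follow by comparison with a geometric series. Otherwise they follow from $(u/\sqrt s)^s\le2^{-s}e^{u^2}$.

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
For $r=2$ every core is connected. In \eqref{eq:core} the annuli contribute $\sum_ac_ab_p(a)b_q(a)$. The cores (b) and (c) contribute $\sum_{a\le2}\nu_ab_p(a)b_q(a)$, where $|\nu_a|\le C$ and $\nu_a$ does not depend on $p,q$. By Proposition~\ref{prop:main} and \eqref{eq:series}, the remaining cores contribute at most the right-hand side of \eqref{eq:cov}.

Applying this with $p=q=a\le2$ shows that $\tilde c_a=c_a+\nu_a+O(N^{-1/2})$. Together with \eqref{eq:sigma}, this proves \eqref{eq:cov} and the assertion about replacing $\tilde c_a$ by $c_a$. For $X=G$ only cores without special blocks contribute. Then $\nu_a=0$, and the excess is an integer.
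\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Divide \eqref{eq:core} by $\prod_i\sigma_{p_i}$, and sort the cores by the partition of $[r]$ into components. Since $\|D\|$ is multiplicative, Proposition~\ref{prop:main} can be applied to each component. Passing to a subset of the polygons does not increase $\eps$ and does not decrease $m$ or $\Lambda$. The total absolute contribution of any one component is at most $Ce^{C\eps^2}$.

\smallskip
\noindent\emph{Universality.}
The difference in \eqref{eq:univ} is the sum over the cores with a special block. A component containing such a block contributes at most $Ce^{C\eps^2}m^{-1/2}$. This follows from \eqref{eq:sigma} for excess zero, and from Proposition~\ref{prop:main}(1) for positive excess. Hence \eqref{eq:univ} holds.

\smallskip
\noindent\emph{The first bound in \eqref{eq:clt}.}
The cores with a component of positive excess contribute $O((\eps+N^{-1/2})e^{C\eps^2})$. In any other core $D$, the components form a pair partition of $[r]$, and there are at most $r/2$ special blocks. The proportion of labelings in which special blocks of different components share a label is at most $C/N$. Since $\Phi$ is multiplicative, $\val(D)$ differs from the product of the values of its components by at most $C\|D\|/N$.

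Let $\kappa^0_{ij}=O(1)$ be the part of $\E\xi_i\xi_j$ that comes from excess zero. We have shown that
\[
\E\prod_i\xi_i=\sum_{\pi\in\mathcal P_2(r)}\prod_{\{i,j\}\in\pi}\kappa^0_{ij}+O\big((\eps+N^{-1/2})e^{C\eps^2}\big).
\]
The case $r=2$ of this formula allows us to replace $\kappa^0_{ij}$ by $\E\xi_i\xi_j$.

\smallskip
\noindent\emph{The second bound in \eqref{eq:clt}.}
In the alternating family $\Lambda=1$, and the bound on each component suffices. In the pure family we may assume $X=G$, by \eqref{eq:univ} and $m^{-1/2}\le2\Lambda^{-1/2}$. Then $\val(D)$ is exactly multiplicative. The difference in \eqref{eq:clt} is thus the sum over the cores having a component with at least three polygons. Such a component has positive excess and is not regular, so Proposition~\ref{prop:main}(2) applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:crit}}

Assume $\eps\le E$ and write $k=k(n)$. Then
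\begin{equation}\label{eq:sizes}
n\le CN^{2/3},\qquad nk\le EN,\qquad \sqrt n\le k\le C\sqrt N,
\end{equation}
where the last bound uses $k\le2n$. In particular $N^{-1/3}\le Cm^{-1/2}$. We may assume that $N$ is large, since otherwise all lengths are bounded and the assertions are trivial.

We use two classical identities. Consider an $N$-point orthogonal polynomial ensemble with Jacobi matrix $\mathsf J$, indexed by $0,1,2,\dots$. The covariance of the linear statistics of two polynomials $f,g$ is
\begin{equation}\label{eq:OPE}
\sum_{j<N\le l}f(\mathsf J)_{jl}\,g(\mathsf J)_{jl};
\end{equation}
see, for example, \cite{BD}.

Next, let $H,H''$ be independent normalized GUE matrices, and let $H'=zH+\sqrt{1-z^2}H''$ with $0<z<1$. The spectra of $H$ and $H'$ form a determinantal process with the extended Hermite kernel \cite{EM,TW}. In terms of the orthonormal Hermite functions $\psi_j$, its off-diagonal blocks are $\sum_{j<N}z^{-j}\psi_j\otimes\psi_j$ and $-\sum_{l\ge N}z^l\psi_l\otimes\psi_l$. Therefore
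\begin{equation}\label{eq:EM}
\kappa_2\big(\Tr H^p,\Tr (H')^q\big)=\sum_{j<N\le l}z^{l-j}(J^p)_{jl}(J^q)_{jl},
\end{equation}
where $J$ is the Jacobi matrix with zero diagonal and $J_{h-1,h}=\sqrt{h/N}$.

\begin{lemma}\label{lem:jacobi}
Let $M\in\{N,2N\}$. Let $J$ be a Jacobi matrix with zero diagonal and $J_{h-1,h}=\sqrt{\omega_h/M}$, where $h\le\omega_h\le h+1$. Suppose that $1\le a\le p\le n$, that $p-a$ is even, and that $j<M\le j+a$. Put $y=j+\frac{a+1}2-M$, and define $F$ by
\[
(J^p)_{j,j+a}=\binom p{\frac{p-a}2}e^{py/(2M)}F .
\]
Then $0\le F\le C$. If $a\le k\log N$, then $F=e^{p^3/(96M^2)}+O(N^{-1/3})$.
\end{lemma}

\begin{proof}
Choose uniformly a path in $\mathbb Z$ from $j$ to $j+a$ with steps $\eta_1,\dots,\eta_p\in\{\pm1\}$. It has $d=(p-a)/2$ down steps. Let $h_i$ be the upper endpoint of step $i$. Give the path the weight $\prod_i\sqrt{\omega_{h_i}/M}$ if all $h_i\ge1$, and the weight $0$ otherwise. The mean weight is $e^{py/(2M)}F$. Summation by parts gives
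\[
\sum_i(h_i-M)=py+Y,\qquad Y=\sum_i\eta_i\Big(\frac{p+1}2-i\Big).
\]
Since $1+u\le e^u$, the weight is at most $\exp\big((py+Y+p)/(2M)\big)$.

Let $\phi(u)=\sinh(u)/u$. The generating function of the $d$-subsets of $[p]$ by their sum is a Gaussian binomial coefficient, which gives
\[
\E e^{\lambda Y}=\prod_{i=1}^d\frac{\phi(\lambda(p-d+i))}{\phi(\lambda i)} .
\]
From $\log\phi(u)=u^2/6+O(u^4)$ we obtain
\begin{equation}\label{eq:Y}
\log\E e^{\lambda Y}=\frac{\lambda^2(p^2-a^2)(p+1)}{24}+O(\lambda^4p^5).
\end{equation}
By \eqref{eq:sizes}, this is bounded for $|\lambda|\le1/M$. Hence $F\le C$.

Now let $a\le k\log N$. Hoeffding's inequality for sampling without replacement \cite{Ho} shows that $|\eta_1+\dots+\eta_i-ia/p|\le\sqrt n\log N$ for all $i$, outside an event of probability at most $2pe^{-(\log N)^2/2}$. By the Cauchy--Schwarz inequality and \eqref{eq:Y}, this event contributes $O(N^{-1})$ both to $F$ and to $\E e^{Y/(2M)}$. Outside it we have $|h_i-M|\le Ck\log N$, so the logarithm of the weight is
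\[
\frac{py+Y}{2M}+O\Big(\frac nN+\frac{nk^2\log^2N}{N^2}\Big)=\frac{py+Y}{2M}+O(N^{-1/3}).
\]
Thus $F=\E e^{Y/(2M)}+O(N^{-1/3})$. We conclude by \eqref{eq:Y} and \eqref{eq:sizes}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
By \eqref{eq:univ} we may take $X=G$.

\smallskip
\noindent\emph{Complex case, pure family.}
Let $U_a$ be the total contribution to $\kappa_2(\Tr H^p,\Tr H^q)$ of the Wick pairings with exactly $a$ pairs between the two traces. The left-hand side of \eqref{eq:EM} equals $\sum_az^aU_a$, so
\[
U_a=\sum_{j=N-a}^{N-1}(J^p)_{j,j+a}(J^q)_{j,j+a}.
\]
The same pairings occur for $G$. A pair within one trace has weight $\gamma$, and the $a$ pairs between the traces have total weight $c_a/a$. Hence
\begin{equation}\label{eq:exact}
\kappa_2(W_p,W'_q)=\sum_a\frac{c_a}a\,\gamma^{\frac{p+q}2-a}\,U_a .
\end{equation}
Apply Lemma~\ref{lem:jacobi} with $M=N$. The variable $y$ runs from $-\frac{a-1}2$ to $\frac{a-1}2$ in unit steps, and $\sum_ye^{2\zeta y}=\langle a\rangle$. For $a\le k\log N$, the $a$-th term of \eqref{eq:exact} is therefore the $a$-th term of \eqref{eq:crit1} times $1+O(N^{-1/3})$.

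The absolute values of these terms add up to $O(\sigma_p\sigma_q)$. Indeed, $U_a\ge0$, so their sum is at most $\kappa_2(\Tr G^p,\Tr (G^*)^q)$ at the parameter $|\gamma|$, and Theorem~\ref{thm:cov} applies.

For $a>k\log N$, the terms of both sums are bounded by
\[
C\langle a\rangle|b_p(a)b_q(a)|\le Cae^{Ea/k}(1+t)^{p+q}P_p(a).
\]
By \eqref{eq:mgf} with $\lambda=(E+3)/k$, we have $P_p(a)\le Ce^{-(E+3)a/k}$. These terms thus add up to $O(n^2N^{-3}\sigma_p\sigma_q)$. This proves \eqref{eq:crit1}.

\smallskip
\noindent\emph{Real case, pure family.}
Here $\Tr G^q=\Tr(G^*)^q$, so we may take $W_p=\Tr G^p$ and $W'_q=\Tr(G^*)^q$. For these words, the complex weight of a core without special blocks equals its real weight if the core is regular, and is zero otherwise. The difference of the two covariances is therefore a sum over non-regular cores.

Those of positive excess contribute $O(\Lambda^{-1/2}\sigma_p\sigma_q)$, by Proposition~\ref{prop:main}(2). Those of excess zero are the antiparallel annuli. By the last bound of Lemma~\ref{lem:f}, \eqref{eq:R} and \eqref{eq:sigma}, they contribute at most
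\[
\sum_aat^a|b_p(a)b_q(a)|\le C(1+t)^{p+q}\le C\Lambda^{-1}\sigma_p\sigma_q .
\]
So \eqref{eq:crit2} follows from \eqref{eq:crit1}.

\smallskip
\noindent\emph{Complex case, alternating family.}
First let $\gamma=0$. The eigenvalues of $GG^*$ form the Laguerre ensemble with weight $e^{-Nu}$ on $(0,\infty)$. Its Jacobi matrix has entries $\mathsf J_{jj}=(2j+1)/N$ and $\mathsf J_{j-1,j}=j/N$. It is the restriction of $J^2$ to the even indices, where $J$ is as in Lemma~\ref{lem:jacobi} with $M=2N$ and $\omega_h=2\lceil h/2\rceil$. By \eqref{eq:OPE},
\[
\kappa_2(W_p,W_q)=\sum_{\substack{j,a\ \mathrm{even}\\ j<2N\le j+a}}(J^p)_{j,j+a}(J^q)_{j,j+a}.
\]
Now $y$ runs from $-\frac{a-1}2$ to $\frac{a-3}2$ in steps of two, and $\sum_ye^{\zeta y}=e^{-\zeta/2}\langle a/2\rangle$. Since $\zeta=O(N^{-1/3})$, the argument given for \eqref{eq:crit1} proves \eqref{eq:crit3} at $\gamma=0$.

For general $\gamma$, the covariance differs from its value at $\gamma=0$ by the sum over the cores with an antiparallel pair. Proposition~\ref{prop:main}(3) bounds those of positive excess. For the annuli, suppose that $p=n$. By \eqref{eq:sup} and Lemma~\ref{lem:f}, we have $b_p(a)\le C2^pn^{-1/2}$ and $ab_q(a)\le C2^q$. Hence
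\[
\sum_aa|\gamma|^ab_p(a)b_q(a)\le\frac{C\sigma_p\sigma_q}{(1-|\gamma|)\sqrt n},
\]
which completes the proof.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sharp}}

\begin{proof}
(1) Put $\Delta=\kappa_2(W_p,\overline W_p)-\sum_ac_ab_p(a)^2$. If $\eps\to0$, then $\Delta=o(\sigma_p^2)$ by Theorem~\ref{thm:cov}.

Conversely, pass to a subsequence on which $\eps\ge\eps_0>0$, and on which the case, the family and the sign of $\gamma$ are fixed. We show that $\liminf\Delta/\sigma_p^2>0$. By \eqref{eq:univ} we may take $X=G$. Then $\Delta$ is the part of \eqref{eq:core} that comes from positive excess.

\smallskip
\noindent\emph{Complex case, pure family.}
Here $\zeta=p/(2N)\to0$, and
\[
\langle a\rangle=\sum_y\cosh(2\zeta y)\ge a+\zeta^2(a^3-a)/6 .
\]
By \eqref{eq:sup} and \eqref{eq:sigma}, $\sum_ab_p(a)^2\le C\sigma_p^2/k(p)$. H\"older's inequality then gives $\sum_aa^3b_p(a)^2\ge ck(p)^2\sigma_p^2$. So \eqref{eq:crit1} yields $\Delta\ge(c\eps^2-o(1))\sigma_p^2$.

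\smallskip
\noindent\emph{Complex case, alternating family.}
For $\gamma=0$ the same lower bound follows from \eqref{eq:crit3}, since $\langle a/2\rangle\ge a/2$ and $p^3/N^2=\eps^2$. In a core of nonzero weight, the antiparallel pairs are exactly the pairs of equal letters. Their number is even, because $X$ and $X^*$ occur equally often. All weights are therefore nonnegative, and $\Delta$ is at least its value at $\gamma=0$.

\smallskip
\noindent\emph{Real case.}
If $\gamma\ge0$, each term of $\Delta$ is at least the corresponding term in the complex case.

If $\gamma<0$, then $N^{1/3}(1-|\gamma|)\to\infty$. This forces $(1-|\gamma|)\sqrt p\to\infty$. Indeed, along a subsequence where this quantity is bounded we would have $\eps_0\le\eps=O(p^{3/2}/N)$. Then $N^{1/3}=O(\sqrt p)$, a contradiction. By parts (2) and (3) of Proposition~\ref{prop:main}, $\Delta$ now agrees up to $o(\sigma_p^2)$ with its complex counterpart in the pure family, and with its value at $\gamma=0$ in the alternating family. Both have been bounded below.

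\smallskip
(2) Here $\eps$ is bounded, $\Lambda\to\infty$ and $p^3/N^2\to0$. By \eqref{eq:mgf} and \eqref{eq:sigma}, the probability measure $ab_p(a)^2/\sigma_p^2$ gives mass $1-o(1)$ to the set $|a-\delta p|\le p^{3/4}$. Uniformly on this set, $\langle a\rangle/a\to\sinh(y)/y$ and $\gamma^a\to0$. Moreover $\langle a\rangle/a$ is bounded for $a\le p$.

Let $\xi$ be the centered and normalized trace. Theorem~\ref{thm:crit} gives $\E|\xi|^2\to\sinh(y)/y$, and also $\E\xi^2\to0$ in the complex case. The claim follows from \eqref{eq:clt} and the method of moments.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABO}
{\sc Akemann, G., Byun, S.-S., and Oh, S.}
Spectral moments of complex and symplectic non-Hermitian random matrices.
{\em arXiv:2505.12271} (2025).

\bibitem{Ba}
{\sc Banerjee, D.}
A new combinatorial approach for edge universality of Wigner matrices.
{\em arXiv:2201.00300} (2022).

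\bibitem{BM}
{\sc Bao, Z., and Munoz George, D.}
Ultra high order cumulants and quantitative CLT for polynomials in random matrices.
{\em arXiv:2411.11341} (2024).

\bibitem{Be}
{\sc Bender, M.}
Edge scaling limits for a family of non-Hermitian random matrix ensembles.
{\em Probab. Theory Related Fields 147} (2010), 241--271.

\bibitem{BD}
{\sc Breuer, J., and Duits, M.}
Central limit theorems for biorthogonal ensembles and asymptotics of recurrence coefficients.
{\em J. Amer. Math. Soc. 30} (2017), 27--66.

\bibitem{CMS}
{\sc Chapuy, G., Marcus, M., and Schaeffer, G.}
A bijection for rooted maps on orientable surfaces.
{\em SIAM J. Discrete Math. 23} (2009), 1587--1611.

\bibitem{EM}
{\sc Eynard, B., and Mehta, M.~L.}
Matrices coupled in a chain. I. Eigenvalue correlations.
{\em J. Phys. A 31} (1998), 4449--4456.

\bibitem{FS}
{\sc Feldheim, O.~N., and Sodin, S.}
A universality result for the smallest eigenvalues of certain sample covariance matrices.
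{\em Geom. Funct. Anal. 20} (2010), 88--123.

\bibitem{FG}
{\sc Fran\c cois, Q., and Garc\'ia-Zelada, D.}
Asymptotic analysis of the characteristic polynomial for the elliptic Ginibre ensemble.
{\em arXiv:2306.16720} (2023).

\bibitem{Ho}
{\sc Hoeffding, W.}
Probability inequalities for sums of bounded random variables.
{\em J. Amer. Statist. Assoc. 58} (1963), 13--30.

\bibitem{LZ}
{\sc Liu, D.-Z., and Zou, G.}
Edge universality for inhomogeneous random matrices.
{\em arXiv:2508.17838} (2025).

\bibitem{Ok00}
{\sc Okounkov, A.}
Random matrices and random permutations.
{\em Int. Math. Res. Not.}, 20 (2000), 1043--1095.

\bibitem{Ok02}
{\sc Okounkov, A.}
Generating functions for intersection numbers on moduli spaces of curves.
{\em Int. Math. Res. Not.}, 18 (2002), 933--957.

\bibitem{OR}
{\sc O'Rourke, S., and Renfrew, D.}
Central limit theorem for linear eigenvalue statistics of elliptic random matrices.
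{\em J. Theoret. Probab. 29} (2016), 1121--1191.

\bibitem{SD}
{\sc Seleznova, M., and D\"ornemann, N.}
Large powers of Ginibre matrices: singular-value statistics via eigenvalue traces.
{\em arXiv:2611.41087} (2026).

\bibitem{SS}
{\sc Sinai, Ya.~G., and Soshnikov, A.}
A refinement of Wigner's semicircle law in a neighborhood of the spectrum edge for random symmetric matrices.
{\em Funct. Anal. Appl. 32} (1998), 114--131.

\bibitem{So99}
{\sc Soshnikov, A.}
Universality at the edge of the spectrum in Wigner random matrices.
{\em Comm. Math. Phys. 207} (1999), 697--733.

\bibitem{So02}
{\sc Soshnikov, A.}
A note on universality of the distribution of the largest eigenvalues in certain sample covariance matrices.
{\em J. Stat. Phys. 108} (2002), 1033--1056.

\bibitem{TW}
{\sc Tracy, C.~A., and Widom, H.}
Differential equations for Dyson processes.
{\em Comm. Math. Phys. 252} (2004), 7--41.

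\bibitem{Ve}
{\sc Vershynin, R.}
{\em High-Dimensional Probability}.
Cambridge University Press, 2018.

\bibitem{WY}
{\sc Wu, L., and Yin, Z.}
Global fluctuations of Gaussian elliptic matrices.
{\em arXiv:2511.20007} (2025).

\end{thebibliography}

\end{document}
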